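# Optimal Regret for Blind Network Pricing Under Generalized Extreme Value Models with a Common Price Sensitivity

Claude

*Autonomous unpublished manuscript*

We consider a seller who prices $n$ products over $T$ periods subject to the capacities of $m$ resources. Customers choose according to a fixed but unknown generalized extreme value (GEV) model in which the products share one price sensitivity. Each product uses one unit each of at most $L$ resources, and the seller knows an upper bound on the optimal prices of the fluid problem. When the price sensitivity is known, we give a policy with regret $O(m\log T)$. When it is only known to lie in an interval of length $\varepsilon$, the regret is $O(m\log T+\min\{\varepsilon^2T,\sqrt T\})$. The constants depend only on $L$ and on the bounds for the prices and the sensitivity. They do not depend on the number of products, the capacities, or the generating function, and we need no nondegeneracy condition. For $2\le m\le T^{0.99}$ and large $T$, both rates are optimal up to constants, already for the multinomial logit model. The common sensitivity is essential for the logarithmic rate: with two unequal sensitivities, both known, the regret can be $\Omega(\sqrt T)$.

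*Key words:* generalized extreme value models, network revenue management, demand learning, regret

## 1. Introduction

A richer choice model describes substitution more faithfully, but it is harder both to optimize and to estimate. Zhang, Rusmevichientong and Topaloglu (2018) removed the first difficulty for the GEV family. When the products share a price sensitivity, they show that a constant markup is optimal and that the fluid network pricing problem is convex in the market shares, whatever the generating function.

Their method takes the generating function as an input, so the second difficulty remains. The GEV family is infinite dimensional. A seller may not know which products are close substitutes, and she may have more products than customers. If she learns while selling, then her mistakes also consume capacity.

In this paper, we show that she does not need to learn the generating function. Apart from the price sensitivity, which is a single number, ignorance of the whole choice model changes her worst-case loss against the fluid bound by only a constant factor.

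**Our Contributions:** We study stationary demand with one customer per period. Each product uses one unit each of at most $L$ resources, and the optimal fluid prices have a known upper bound. Regret is the fluid revenue minus the expected revenue of the policy. The constants in our upper bounds depend only on $L$ and on the bounds for the prices and the sensitivity.

When the sensitivity is known, we give a policy with regret $O(m\log T)$ under every GEV model; see Theorem 3.1. It maintains one bid price per resource and one common markup, and it solves a quadratic program in $m+1$ variables in each period. Capacities can be as small as one unit, the fluid solution can be degenerate, and products can be arbitrarily close to perfect substitutes. The price bound can be replaced by a bound on the purchase odds at zero prices, at the cost of polylogarithmic factors; see Corollary 3.6.

When the sensitivity lies in a known interval of length $\varepsilon$, we obtain regret $O(m\log T+\min\{\varepsilon^2T,\sqrt T\})$; see Theorem 4.1. Neither $n$ nor $m$ multiplies the $\sqrt T$ term.

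For $m\ge2$ and large $T/m$, we give a lower bound of order $m\log(T/m)+\min\{\varepsilon^2T,\sqrt T\}$; see Theorem 5.1. It holds even when the benchmark is the best policy that knows the model. Lastly, if two products have known but unequal sensitivities, then an unknown generating function forces regret $\Omega(\sqrt T)$; see Theorem 5.2.

Two properties drive the upper bounds. First, the optimal markup and bid prices minimize a convex function for which each customer's choice gives an unbiased gradient. Second, every generating function lies above its tangent multinomial logit model. As a result, the convex function is curved in every direction in which the sales are noisy. This property replaces the usual assumptions of smoothness and strong concavity.

**Literature Review:** Gallego and van Ryzin (1997) introduce the network pricing problem and its fluid bound. With known demand, Jasin (2014) obtains logarithmic loss against this bound, and Wang and Wang (2022) obtain constant loss against the optimal policy. Both use regularity conditions on the fluid solution. Dong et al. (2009) show that optimal dynamic prices under the multinomial logit model are opportunity costs plus a common markup. For static problems, Mai and Jaillet (2019) study robust GEV pricing, and Pham and Mai (2026) study constrained pricing under a given generalized nested logit model.

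Besbes and Zeevi (2012) introduce the blind network problem and obtain regret $\tilde O(T^{(n+2)/(n+3)})$. Chen et al. (2019) approach the exponent $1/2$ for sufficiently smooth demand, and Miao and Wang (2024) obtain $\tilde O(n^{3.25}\sqrt T)$ under smoothness and strong concavity. The closest logarithmic result that we know is that of Chen et al. (2021). They obtain $O(\log^2T)$ for well-separated parametric families, with constants that depend on the family. These papers allow demand functions outside the GEV family, so our results do not contain theirs. For GEV demand with a common sensitivity, we remove the dependence on the number of products and on the conditioning of the demand function. We also reach a single logarithm over a nonparametric class.

Using purchases as gradients for prices is an old idea. Roth et al. (2020) use it for welfare maximization, and Müller et al. (2021) use it to clear a market with nested logit demand. In online allocation, where the reward of each request is observed, Li and Ye (2022) and Jiang et al. (2025) obtain polylogarithmic regret by re-solving, the latter without nondegeneracy. Our quadratic surrogates come from Hazan et al. (2007) and van Erven and Koolen (2016). Lemma 3.5 adapts the matrix barrier idea of Batson et al. (2012) and Cohen et al. (2020). Our estimator of the sensitivity is a conditional likelihood estimator in the spirit of Chamberlain (1980). The $\sqrt T$ lower bounds follow the uninformative price argument of Broder and Rusmevichientong (2012).

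**Organization:** Section 2 gives the model and the benchmark. Sections 3 and 4 treat a known and an unknown sensitivity. Section 5 gives the lower bounds, and Section 6 concludes.

## 2. Network Pricing Under Generalized Extreme Value Models

The products are $N=\{1,\ldots,n\}$, and $0$ denotes the no-purchase option. Resource $j\in\{1,\ldots,m\}$ has integer capacity $c_j\ge1$. A sale of product $i$ consumes $A_i\in\{0,1\}^m$, which has at most $L$ nonzero entries, where $L\ge1$. We write $A$ for the matrix with these columns and set $A_0=0$.

In period $t=1,\ldots,T$, the remaining capacities are $x_t$, with $x_1=c$. The seller posts prices in $(\mathbb R\cup\{\infty\})^n$ and observes the choice $i_t\in N\cup\{0\}$. An infinite price withdraws a product. Every product that uses an exhausted resource must be withdrawn.

Let $Y_i(p)=e^{\alpha_i-\beta p_i}$, where $\beta>0$. Under the GEV model with generating function $G$ (McFadden 1978), the choice probabilities and the consumer surplus are

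$$q_i(p)=\frac{Y_i(p)\,\partial_iG(Y(p))}{1+G(Y(p))},\qquad q_0(p)=\frac1{1+G(Y(p))},\qquad S(p)=\frac1\beta\log\big(1+G(Y(p))\big).$$

We take $G$ to be continuous on $\mathbb R^n_+$ and twice continuously differentiable in the relative interior of each face. When some products are withdrawn, the formulas refer to the corresponding face. We set $p_0=0$. Unless stated otherwise, a sum weighted by $q_i(p)$ runs over the offered products and the no-purchase option.

We use only that $G$ is nonnegative, nondecreasing, homogeneous of degree one, and convex. Convexity holds because $\mathrm{diag}(Y)\nabla^2G(Y)\mathrm{diag}(Y)$ has nonpositive off-diagonal entries and zero row sums; see the proof of Theorem 4.1 in Zhang et al. (2018). The seller knows $A$, $c$ and $T$, but neither $G$ nor $\alpha$.

**Lemma 2.1 (Logit Minorant)** *For any price vectors $p$ and $p'$,*

$$G(Y(p'))\ \ge\sum_{i\in N:\,p_i<\infty}\frac{q_i(p)}{q_0(p)}\,e^{\beta(p_i-p_i')}. \tag{1}$$

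*Equivalently, $\sum_iq_i(p)\,e^{-\beta u_i}\le1$, where $u_i=p_i'-p_i+S(p')-S(p)$.*

*Proof:* Let $Y''$ agree with $Y(p')$ on the products offered at $p$ and vanish elsewhere. By monotonicity, $G(Y(p'))\ge G(Y'')$. By convexity and Euler's identity, $G(Y'')\ge\sum_{i:p_i<\infty}Y_i''\,\partial_iG(Y(p))$, which is (1). For the second form, add one to both sides and multiply by $q_0(p)$. □

Let $R(p)=\sum_ip_i\,q_i(p)$. Our benchmark is

$$\max_p\ \{\,T\,R(p)\ :\ T\,Aq(p)\le c\,\}. \tag{Fluid}$$

The form of the optimal prices in the next lemma is implicit in Zhang et al. (2018). We write $\psi(x)=e^x-1-x$.

**Lemma 2.2 (Fluid Prices)** *There exist $z^*>0$ and $\lambda^*\in\mathbb R^m_+$ such that $p_i^*=z^*+A_i\cdot\lambda^*$ and $q^*=q(p^*)$ satisfy*

$$\beta z^*q_0^*=1,\qquad TAq^*\le c,\qquad \lambda^*\cdot(c-TAq^*)=0. \tag{2}$$

*Any such $p^*$ solves the Fluid problem. Moreover, let $R^*=R(p^*)$, $S^*=S(p^*)$, and $d(p)=S^*-S(p)+\sum_iq_i(p)(p_i^*-p_i)$. Then $d(p)\ge0$ and*

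$$R^*-R(p)=d(p)+\frac1\beta\,\psi\big(\beta(S^*-S(p))\big)+\lambda^*\cdot A\,(q^*-q(p)). \tag{3}$$

*Proof:* With $p_i=z+A_i\cdot\lambda$, the function $S(p)+\lambda\cdot c/T+z-\beta^{-1}\log z$ has compact sublevel sets on $\{z>0,\ \lambda\ge0\}$. Since $\partial S/\partial p_i=-q_i$, the optimality conditions at a minimizer are (2). Lemma 2.1 with $p'=p^*$ and Jensen's inequality give $d(p)\ge0$. By the form of $p^*$,

$$R^*-R(p)=z^*(q_0(p)-q_0^*)+\sum_iq_i(p)(p^*_i-p_i)+\lambda^*\cdot A(q^*-q(p)).$$

The first term equals $(e^{\beta(S^*-S(p))}-1)/\beta$, which gives (3). For feasible $p$, all three terms in (3) are nonnegative. □

We define the regret of a policy as $TR^*$ minus its expected revenue. Summing (3) over the posted price vectors $p_t$ gives

$$\mathrm{Regret}=\mathbb E\sum_{t=1}^T\Big[d(p_t)+\frac1\beta\psi\big(\beta(S^*-S(p_t))\big)\Big]+\lambda^*\cdot\big(\mathbb E\,x_{T+1}+TAq^*-c\big). \tag{4}$$

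In particular, the optimal expected revenue $V^*$ of a seller who knows the model is at most $TR^*$. Our upper bounds therefore also hold against $V^*$.

**Standing assumption.** The seller knows an upper bound on $\max_ip_i^*$, and we choose the unit of money so that this bound is one. She also knows a number $\bar\beta\ge\beta$.

By (2), this normalization gives $\beta\ge1$, $q_0^*\ge1/\beta$, $1/\beta\le z^*\le1$, and $\lambda_j^*\le1$. Thus $S^*\le\beta^{-1}\log\beta\le1$. For $p\ge0$, we have $Y(p)\le e^\beta Y(p^*)$, so

$$0\le S(p)\le 2\qquad\text{for all }p\ge0. \tag{5}$$

## 3. Pricing with a Known Price Sensitivity

The policy takes an input $b\in[1/\bar\beta,1]$, which stands for $1/\beta$. It first replaces any capacity above $T$ by $T$, which affects neither (2) nor the feasible sales. Let

$$\rho=\frac cT,\qquad H=\bar\beta+16L,\qquad \eta=\frac1{24H},\qquad \kappa_t=\frac{T-t}{T-t+3}.$$

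A vector $\theta=(z,\lambda)$ consists of a markup and $m$ bid prices. Define

$$\mathcal K=\{\theta:\ 1/\bar\beta\le z\le1,\ \ \lambda\in[0,8]^m,\ \ \rho\cdot\lambda\le8L\},\qquad \mathcal K_t=\{\theta\in\mathcal K:\ \lambda_j=8\text{ if }x_{t,j}=0\}.$$

The sets $\mathcal K_t$ are convex and decreasing in $t$. The capacities of the exhausted resources sum to at most $LT$. Hence $\mathcal K_t$ contains the bid prices that equal $8$ on these resources and $0$ on the others.

**Bid Price Policy.** Start with the functions $\Lambda_0(\theta)=0$ and $M_0(\theta)=-\eta\|\theta\|^2$. In period $t$:

1. Let $\theta_t=(z_t,\lambda_t)$ maximize $\Lambda_{t-1}+M_{t-1}$ over $\mathcal K_t$.
2. Offer each available product $i$ at the price $z_t+A_i\cdot\lambda_t$ and observe $i_t$.
3. Set $g_t=\big(b/z_t-\mathbb 1\{i_t=0\},\ A_{i_t}-\rho\big)$, $\ y_t(\theta)=g_t\cdot(\theta-\theta_t)$, and $f_t=y_t-\eta\,y_t^2$.
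4. Update $\Lambda_t=\Lambda_{t-1}+y_t$ and $M_t=\kappa_t\,(M_{t-1}+f_t)$.

The affine function $\Lambda_t$ records how far consumption is ahead of schedule. The concave quadratic $M_t$ is a conservative estimate of how demand responds to prices. The factors $\kappa_t$ shrink its weight as the deadline approaches, so that the bid prices react more strongly to any remaining imbalance.

**Theorem 3.1 (Logarithmic Regret)** *Suppose that the standing assumption holds, $\beta$ is known, and $T\ge2$. For every GEV model and all capacities, the Bid Price Policy with $\bar\beta=\beta$ and $b=1/\beta$ satisfies*

$$\mathrm{Regret}\le C\,\beta^3(\beta+L)^2\,m\log(\beta T),$$

*where $C$ is an absolute constant.*

We prove a more general statement, which we also need in Section 4. Let $\ell=(m+1)\log(\bar\beta^2(T+1)^3)$.

**Proposition 3.2 (Perturbed Inputs)** *Fix $p^*,z^*,\lambda^*,q^*$ as in Section 2. Run the policy with any $b\in[1/\bar\beta,1]$, any horizon $T\ge1$, and any capacities $c\in\{0,\ldots,T\}^m$, not necessarily those that define $p^*$. Let $\sigma=\rho-Aq^*$ and*

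$$\zeta=8\sum_j\sigma_j^-+\sum_j\lambda_j^*\sigma_j^++\bar\beta^3(b-1/\beta)^2.$$

*Then the expected revenue is at least $TR^*-C\bar\beta^3H\,(H\ell+T\zeta)$, where $C$ is an absolute constant.*

Theorem 3.1 follows because $\zeta=0$ in its setting. The proof of the proposition uses three lemmas.

### 3.1 Curvature and Variance

A *quote* $P$ consists of a vector $\theta\in\mathcal K$ and a set $O$ of offered products, such that the nominal prices $p_i=z+A_i\cdot\lambda$ satisfy $p_i\ge8$ for $i\in N\setminus O$. The policy posts a quote $P_t$ in each period. We also count $P^*$, given by $\theta^*=(z^*,\lambda^*)$ and $O=N$, as a quote.

The probabilities $q$ and the surplus $S$ of a quote are computed with the products outside $O$ withdrawn. For two quotes, we use the nominal prices to define

$$u_i=p_i'-p_i+S'-S,\qquad D(P',P)=\sum_iq_iu_i .$$

Note that $D(P^*,P)$ is the nonnegative quantity $d$ of Lemma 2.2.

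**Lemma 3.3 (Curvature Dominates Variance)** *For any quotes $P$ and $P'$,*

$$\sum_iq_iu_i^2\ \le\ H\Big[D(P',P)+\tfrac12D(P^*,P)\Big].$$

*Proof:* By (5), $|u_i|\le8L+3\le H-2$. Let $I_i=1$ if $i\in O'\cup\{0\}$, and $I_i=0$ otherwise. Lemma 2.1 gives $\sum_iq_iI_ie^{-\beta u_i}\le1$, so

$$D(P',P)\ge\sum_iq_ir_i,\qquad\text{where } r_i=\frac{I_ie^{-\beta u_i}-1+\beta u_i}{\beta}.$$

If $I_i=1$, then the inequalities $\psi(-x)\ge x^2/(2+x^+)$ and $\beta\ge1$ give

$$r_i\ge\frac{u_i^2}{2+u_i^+}\ge\frac{u_i^2}H. \tag{6}$$

If $I_i=0$, then $r_i\ge u_i-1\ge u_i^2/H-2(2-u_i)^+$. For $u_i\ge2$, the last inequality follows from $u_i-1\ge u_i^2/(2+u_i)$. For $u_i<2$, it follows from $3-u_i\ge u_i^2/H$. Also, $I_i=0$ implies $p_i'\ge8$, so $u_i\ge6-p_i$ by (5). Therefore,

$$D(P',P)\ge\frac1H\sum_iq_iu_i^2-2\sum_iq_i(p_i-4)^+ .$$

To bound the last sum, apply (6) with $P^*$ in place of $P'$. Every product is offered in $P^*$, and the corresponding $u_i$ are at most $2-p_i$. Thus $D(P^*,P)\ge\frac12\sum_iq_i((p_i-2)^+)^2$. The result follows from $(p-4)^+\le((p-2)^+)^2/8$. □

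### 3.2 Two Inequalities for Discounted Sums

Let $\pi_0=1$, and for $s\le t$ define

$$\pi_t=\kappa_1\cdots\kappa_t=\frac{(T-t)(T-t+1)(T-t+2)}{T(T+1)(T+2)},\qquad w_{st}=\frac{\pi_{t-1}-\pi_t}{\pi_{s-1}}.$$

Since $\pi_T=0$ and $\sum_{k\ge r}\frac1{(k+1)(k+2)(k+3)}=\frac1{2(r+1)(r+2)}$, we have

$$\sum_{t=s}^Tw_{st}=1,\qquad\sum_{s=1}^tw_{st}\le\frac32,\qquad\sum_{s=1}^T\frac1{\pi_{s-1}}\le\frac{(T+1)^3}4. \tag{7}$$

For $\theta\in\mathcal K$, we have $|y_t(\theta)|\le H$ and $\eta\|\theta\|^2\le\ell$. Also, $\|g_t\|^2\le\bar\beta^2(m+1)$. If $B_1,\ldots,B_T$ are positive semidefinite with trace at most $3\bar\beta^2(m+1)$, then (7) and the inequality of arithmetic and geometric means give

$$\log\det\Big(I+\sum_{s=1}^T B_s/\pi_{s-1}\Big)\le\ell. \tag{8}$$

Let $\theta_{T+1}$ maximize $\Lambda_T$ over $\mathcal K_{T+1}$, and let $P_{T+1}$ be the corresponding quote. We use it only in the analysis.

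**Lemma 3.4 (Pathwise Inequality)** *For every sequence of choices,*

$$\max_{\theta\in\mathcal K_{T+1}}\Lambda_T(\theta)+\sum_{s\le t\le T}w_{st}\,f_s(\theta_{t+1})\ \le\ 25H\ell.$$

*Proof:* Let $\Psi_t=(\Lambda_t+M_t)(\theta_{t+1})$. The Hessian of $M_{t-1}$ is $-2\eta X_{t-1}$, where $X_{t-1}=\pi_{t-1}(I+\sum_{s<t}g_sg_s^\top/\pi_{s-1})$. Put $\Delta=\theta_{t+1}-\theta_t$. Since $\theta_t$ is a maximizer over the convex set $\mathcal K_t$, which contains $\theta_{t+1}$,

$$\begin{aligned}\Psi_t+(1-\kappa_t)(M_{t-1}+f_t)(\theta_{t+1})&=(\Lambda_{t-1}+M_{t-1}+y_t+f_t)(\theta_{t+1})\\&\le\Psi_{t-1}+2g_t\cdot\Delta-\eta\,\Delta^\top(X_{t-1}+g_tg_t^\top)\Delta\\&\le\Psi_{t-1}+\eta^{-1}g_t^\top(X_{t-1}+g_tg_t^\top)^{-1}g_t.\end{aligned}$$

The last quadratic form is at most $\log\det(X_{t-1}+g_tg_t^\top)-\log\det X_{t-1}$. After dividing both matrices by $\pi_{t-1}$, these differences telescope, and their sum is at most $\ell$ by (8). Furthermore,

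$$(1-\kappa_t)(M_{t-1}+f_t)(\theta)=\sum_{s\le t}w_{st}f_s(\theta)-(\pi_{t-1}-\pi_t)\,\eta\|\theta\|^2.$$

Summing over $t$ and using $\Psi_0\le0$ and $M_T=0$ gives the bound $\ell/\eta+\ell\le25H\ell$. □

Let $\mathbb E_s$ denote expectation given the history before period $s$. For fixed $\theta$, define $\bar y_s(\theta)=\mathbb E_s\,y_s(\theta)$ and $v_s(\theta)=\mathbb E_s[y_s(\theta)^2]$. We would like to replace $f_s$ in Lemma 3.4 by its conditional mean, but $\theta_{t+1}$ depends on the choice in period $s$. A union bound would cost a second factor of $\log T$. The next lemma avoids this factor. Its proof is in Appendix A.

**Lemma 3.5 (Replacing Observations by Means)** *We have*

$$\mathbb E\sum_{t=1}^T\max_{\theta\in\mathcal K}\ \sum_{s\le t}w_{st}\,\big(\bar y_s-3\eta v_s-f_s\big)(\theta)\ \le\ 97H\ell.$$

### 3.3 Bounding the Regret

*Proof of Proposition 3.2:* For a quote $P$, define

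$$F(P)=S+\rho\cdot\lambda+z-b\log z,\qquad \bar g(P)=(b/z-q_0,\ Aq-\rho).$$

Then $\mathbb E_tg_t=\bar g(P_t)$. Expanding the definitions gives

$$F(P')-F(P)+\bar g(P)\cdot(\theta'-\theta)=D(P',P)+b\Big(\frac{z'}z-1-\log\frac{z'}z\Big). \tag{9}$$

The last term is at least $(z'-z)^2/(2\bar\beta)$, because $z,z'\le1$ and $b\ge1/\bar\beta$. We measure the error in period $t$ by

$$e_t=F(P_t)-F(P^*)+\zeta,\qquad d_t=D(P^*,P_t)\ge0.$$

First, we show that $e_t\ge0$. We have $\bar g(P^*)=((b-1/\beta)/z^*,-\sigma)$. So (9) gives

$$F(P_t)-F(P^*)\ge D(P_t,P^*)+\frac{(z_t-z^*)^2}{2\bar\beta}-\bar\beta\,|b-1/\beta|\,|z_t-z^*|+\sigma\cdot(\lambda_t-\lambda^*)\ge D(P_t,P^*)-\zeta.$$

Apply Lemma 3.3 with $(P',P)=(P_t,P^*)$ and keep only the no-purchase term. Writing $S_t$ for the surplus of $P_t$, we get

$$e_t\ge D(P_t,P^*)\ge\frac{(S_t-S^*)^2}{\beta H}. \tag{10}$$

Also, $e_t\le H+\zeta$, since $F(P^*)\ge0$ and $F(P_t)\le3+8L+\log\bar\beta\le H$.

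Second, we bound the maximum in Lemma 3.4 from below. Let $\theta^\circ\in\mathcal K_{T+1}$ have markup $z^*$, bid price $8$ on the exhausted resources, and bid price $0$ elsewhere. The resource coordinates of $\sum_tg_t$ equal $-x_{T+1}$. Therefore $\Lambda_T(\theta^\circ)=\Lambda_T(\theta^*)+\lambda^*\cdot x_{T+1}$. By (9) with $(P',P)=(P^*,P_t)$, we have $\bar y_t(\theta^*)\ge e_t+d_t-\zeta$. Thus

$$\mathbb E\max_{\mathcal K_{T+1}}\Lambda_T\ \ge\ \mathbb E\sum_{t=1}^T(e_t+d_t)+\lambda^*\cdot\mathbb E\,x_{T+1}-T\zeta. \tag{11}$$

Third, we bound the weighted sum. For $s\le t$, define $\Gamma$ by

$$\bar y_s(\theta_{t+1})=e_s-e_{t+1}-\tfrac12d_s+\Gamma.$$

By (9), $\Gamma\ge D(P_{t+1},P_s)+d_s/2$. For a fixed argument, $y_s$ differs by a constant from the change in the nominal price of the chosen alternative. So Lemma 3.3 shows that the variance $v_s-\bar y_s^2$, evaluated at $\theta_{t+1}$, is at most $H\Gamma$. In particular, $\Gamma\ge0$. Since $\bar y_s^2\le H|\bar y_s|$, we obtain

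$$v_s(\theta_{t+1})\le H\,(2\Gamma+e_s+e_{t+1}+d_s).$$

Because $3\eta H=1/8$, it follows that

$$(\bar y_s-3\eta v_s)(\theta_{t+1})\ \ge\ \tfrac78e_s-\tfrac98e_{t+1}-\tfrac58d_s.$$

Multiplying by $w_{st}$, summing, and using (7) gives

$$\sum_{s\le t\le T}w_{st}(\bar y_s-3\eta v_s)(\theta_{t+1})\ \ge\ -\frac{13}{16}\sum_{t=1}^Te_t-\frac58\sum_{t=1}^Td_t-\frac{27}{16}(H+\zeta). \tag{12}$$

By Lemmas 3.4 and 3.5, the left side of (11) plus the expectation of the left side of (12) is at most $122H\ell$. Hence

$$\frac3{16}\,\mathbb E\sum_{t=1}^T(e_t+d_t)+\lambda^*\cdot\mathbb E\,x_{T+1}\ \le\ 124H\ell+3T\zeta. \tag{13}$$

Finally, we return to (4), which holds for any horizon and capacities because it uses only (3). We have $e^{\beta(S^*-S_t)}\le1/q_0^*\le\beta$. So Taylor's theorem and (10) give

$$\frac1\beta\psi\big(\beta(S^*-S_t)\big)\le\frac{\beta^2}2(S_t-S^*)^2\le\beta^3He_t.$$

Also, $\lambda^*\cdot(TAq^*-c)\le T\sum_j\sigma_j^-\le T\zeta$. Substituting these bounds and (13) into (4) completes the proof. □

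The constant in Theorem 3.1 is polynomial in the price bound. This lets us replace the standing assumption by one that does not refer to the fluid solution.

**Corollary 3.6 (No Price Bound)** *In any unit of money, suppose that the seller knows $\beta$ and a number $\gamma\ge1$ with $G(Y(0))\le\gamma$. For $T\ge2$, she can achieve regret at most $m/\beta$ times a fixed polynomial in $L$ and $\log(\gamma T)$.*

*Proof:* By (1), $\gamma\ge\sum_{i\in N}(q_i^*/q_0^*)\,e^{\beta p_i^*}$. The sum is at least $(\beta z^*-1)e^{\beta z^*}$, so $\beta z^*\le2+\log\gamma$. If $\lambda_j^*>0$, then $(Aq^*)_j=c_j/T\ge1/T$, and the sum is at least $e^{\beta\lambda_j^*}/T$. Thus $(2+\log\gamma+L\log(\gamma T))/\beta$ is a price bound. Rescale and apply Theorem 3.1. □

## 4. Pricing with an Unknown Price Sensitivity

By homogeneity, raising every price by one multiplies the odds of a purchase by $e^{-\beta}$. This holds for every generating function and every set of available products. We use it to estimate $\beta$ while products may be selling out.

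**Theorem 4.1 (Unknown Sensitivity)** *Suppose that the standing assumption holds, $T\ge2$, and the seller knows that $\beta\in[\bar\beta-\varepsilon,\bar\beta]$. There is a policy such that, for every GEV model and all capacities,*

$$\mathrm{Regret}\le C\,\big(m\log T+\min\{\varepsilon^2T,\sqrt T\}\big),$$

*where $C$ depends only on $\bar\beta$ and $L$.*

*Proof:* If $\varepsilon^2T\le\sqrt T$, then we use Proposition 3.2 with $b=1/\bar\beta$, noting that $|b-1/\beta|\le\varepsilon$. Otherwise, we start with an experiment. In this proof, constants depend only on $\bar\beta$ and $L$.

The experiment consists of rounds of two periods. In each round, we flip a fair coin. On heads, we price all available products at $1$ and then at $0$. On tails, we reverse the order. A round is *informative* if the first customer leaves and the second buys. We stop after $k=\lceil\sqrt T\rceil$ informative rounds or at the end of the horizon. If the experiment reaches a last unpaired period, then we offer nothing in it.

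Let $\omega$ be the purchase odds at price $0$ for the products available at the start of a round. A customer who leaves does not change the available products. Given the past, the round is therefore informative with heads, or informative with tails, with respective probabilities

$$\frac{\omega}{2(1+\omega)(1+\omega e^{-\beta})}\qquad\text{and}\qquad\frac{\omega e^{-\beta}}{2(1+\omega)(1+\omega e^{-\beta})}. \tag{14}$$

Thus the coins of the informative rounds are independent, and each shows tails with probability $1/(1+e^\beta)$. If the horizon ends early, then we pad the sequence with independent coins of this bias. Let $\phi$ be the fraction of tails, projected onto $[1/(1+e^{\bar\beta}),1/(1+e)]$, and set $b=1/\log(1/\phi-1)$. This map is Lipschitz, so $\mathbb E(b-1/\beta)^2=O(1/k)$.

Let $\tau$ be the length of the experiment, $K$ its number of sales, and $Q^*=1-q_0^*$. By (5), $1+\omega\le e^{2\bar\beta}$. So (14) implies that the sum of $\omega$ over the rounds has expectation $O(k)$. A round has at most $2\omega$ expected sales, which gives $\mathbb EK=O(k)$.

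The resources exhausted during the experiment have total capacity at most $LK$. By (2), the withdrawn products then have total probability at most $LK/T$ under $q^*$. So (1) gives $\omega\ge Q^*-LK/T$ in every round. Summing over the rounds yields $\mathbb E[\tau Q^*]=O(k)$.

If $T'=T-\tau$ is positive, then we run the Bid Price Policy with input $b$ on the remaining capacities and periods. By (2), the vector $\sigma$ of Proposition 3.2 satisfies

$$T'\sum_j\sigma_j^-\le LK,\qquad T'\sum_j\lambda_j^*\sigma_j^+\le\tau\,\lambda^*\cdot Aq^*\le\tau Q^*.$$

Hence $\mathbb E[T'\zeta]=O(k+T/k)=O(\sqrt T)$. The experiment itself loses at most $\tau R^*\le\tau Q^*$. Applying Proposition 3.2 conditionally on the experiment gives the result. □

## 5. Lower Bounds

The lower bounds compare a policy with $V^*$, so they measure the cost of learning alone. Since $V^*\le TR^*$, they also apply to the regret.

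**Theorem 5.1 (Optimality of the Rates)** *There is an absolute constant $C$ with the following property. Let $m\ge2$, $T\ge Cm$, and $\varepsilon\in[0,1]$. For every policy, there is a multinomial logit instance with $m$ resources, $L=1$, $\beta\in[4,4+\varepsilon]$, and $\max_ip^*_i\le1$ on which the expected revenue is at most*

$$V^*-\frac1C\Big(m\log\frac Tm+\min\{\varepsilon^2T,\sqrt T\}\Big).$$

*Proof:* It suffices to obtain each term on its own instance. We treat the first term here and the second in Appendix B. Constants in this proof are absolute.

Take $\beta=4$ and $m$ products, each with its own resource of capacity $k=\lfloor T/(2m)\rfloor$. Let $J=T-mk\ge T/2$. Draw $a_1,\ldots,a_m$ independently and uniformly from $[3,4]$, and set $\alpha_i=a_i-\log(J/k)$. Then (2) holds with

$$\beta p_i^*=a_i,\qquad q_i^*=k/T,\qquad q_0^*=J/T,\qquad\beta\lambda_i^*=a_i-T/J\ge1.$$

Note that $q^*$ does not depend on $a$.

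First, we bound $V^*$ from below. A seller who knows $a$ can keep a counter $f$, which starts at $J$ and drops by one whenever a customer leaves. While $f\ge1$, she sets $\beta p_i=\alpha_i-\log x_{t,i}+\log f$. She stops selling when $f=0$. The choices are then draws without replacement from an urn with $k$ tokens per product and $J$ no-purchase tokens.

The number of no-purchase tokens that follow a given product token is uniform on $\{0,\ldots,J\}$. In particular, less than one unit is unsold on average. Since $\alpha_i\le4$,

$$\beta V^*\ge k\sum_i\alpha_i-m\log k!+mk\,\frac{\log J!}{J+1}-4.$$

We have $\beta TR^*=k\sum_i\alpha_i+mk\log(J/k)$ and $J\le4mk$. So Stirling's formula gives

$$\beta\,(TR^*-V^*)\le\frac{m+1}2\log k+O(m). \tag{15}$$

Next, consider a policy that does not know $a$, and let $r$ be $\beta$ times its regret, averaged over $a$. We may assume that the policy is deterministic. Let $\mathbb P_a$ be the law of the sequence of choices, $\bar{\mathbb P}$ its average over $a$, and $\mathbb P^*$ the law of $T$ independent draws from $q^*$. Under the multinomial logit model, $\beta d(p)=\mathrm{KL}(q(p)\|q^*)$. So (4) and the chain rule give

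$$r\ge\mathbb E\,\mathrm{KL}(\mathbb P_a\|\mathbb P^*)+\mathbb E\|x_{T+1}\|_1=\mathcal I+\mathrm{KL}(\bar{\mathbb P}\|\mathbb P^*)+\mathbb E\|x_{T+1}\|_1, \tag{16}$$

where $\mathcal I$ is the mutual information between $a$ and the choices.

Under $\mathbb P^*$, each vector of sales counts has probability at most $2(2\pi k)^{-m/2}$. To see this, write the multinomial law as independent Poisson variables conditioned on their sum and use Stirling's formula. Under $\bar{\mathbb P}$, the leftover vector lies in $\mathbb Z_+^m$. By the Gibbs variational inequality, the last two terms of (16) sum to at least

$$-\log\sum_{x\in\mathbb Z_+^m}2(2\pi k)^{-m/2}e^{-\|x\|_1}\ \ge\ \frac m2\log k-1.$$

To bound $\mathcal I$, choose a period $t$ with $\mathbb E\,\mathrm{KL}(q(p_t)\|q^*)\le r/T$, and write $q=q(p_t)$. Let $\hat a_i$ be the projection of $\beta p_{t,i}$ onto $[3,4]$. We have $\beta p_{t,i}-a_i=\log(q_0/q_0^*)-\log(q_i/q_i^*)$ and $q_i^*\ge1/(4m)$. Also, $\min\{1,|\log y|\}=O(|\sqrt y-1|)$ for $y\ge0$. Therefore,

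$$\|\hat a-a\|^2\le O(m)\sum_{i=0}^m\big(\sqrt{q_i}-\sqrt{q_i^*}\big)^2\le O(m)\,\mathrm{KL}(q\|q^*).$$

So the choices determine $a$ with mean squared error $O(r/T)$ per coordinate. The vector $a$ has differential entropy zero, and the Gaussian law maximizes entropy for a given second moment. Hence $\mathcal I\ge\frac m2\log(T/r)-O(m)$.

Either $r\ge m\log k$, or this bound and (16) give $r\ge m\log k-\frac m2\log\log k-O(m)$. Subtracting (15), the average loss against $V^*$ is at least

$$\frac1\beta\Big[\frac{m-1}2\log k-\frac m2\log\log k-O(m)\Big].$$

This is $\Omega(m\log(T/m))$ when $m\ge2$ and $T/m$ is large enough. □

Our last result shows that Theorem 3.1 does not extend to product-specific sensitivities, where $Y_i=e^{\alpha_i-\beta_ip_i}$. The markups then differ, so the seller must learn how customers substitute. The proof is in Appendix B.

**Theorem 5.2 (Unequal Sensitivities)** *Fix positive $\beta_1\ne\beta_2$. There are intercepts $\alpha_1,\alpha_2$, a one-parameter family of generating functions for two products, and a constant $C$ such that the following holds for $T\ge16$ and capacities equal to $T$. Every policy, even one that knows the intercepts and the sensitivities, has expected revenue at most $V^*-\sqrt T/C$ for some member of the family.*

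## 6. Conclusions

With a common price sensitivity, bounded fluid prices, and a bounded number of resources per product, the whole GEV family has the same order of worst-case regret as the multinomial logit model, for $2\le m\le T^{0.99}$. Each resource costs a logarithm of the horizon. An unknown sensitivity costs one additive $\sqrt T$ term, and the number of products does not enter.

We have not optimized the constants, and we do not know whether the dependence on $L$ is necessary. Our analysis also uses stationarity, since it compares the prices of different periods under the same generating function. It would be useful to know how much variation over time is compatible with logarithmic regret.

## References

Batson, J., D. A. Spielman, N. Srivastava. 2012. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing* **41**(6).

Besbes, O., A. Zeevi. 2012. Blind network revenue management. *Operations Research* **60**(6).

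Broder, J., P. Rusmevichientong. 2012. Dynamic pricing under a general parametric choice model. *Operations Research* **60**(4).

Chamberlain, G. 1980. Analysis of covariance with qualitative data. *Review of Economic Studies* **47**(1).

Chen, Q., S. Jasin, I. Duenyas. 2019. Nonparametric self-adjusting control for joint learning and optimization of multiproduct pricing with finite resource capacity. *Mathematics of Operations Research* **44**(2).

Chen, Q., S. Jasin, I. Duenyas. 2021. Joint learning and optimization of multi-product pricing with finite resource capacity and unknown demand parameters. *Operations Research* **69**(2).

Cohen, M. B., C. Musco, J. Pachocki. 2020. Online row sampling. *Theory of Computing* **16**.

Dong, L., P. Kouvelis, Z. Tian. 2009. Dynamic pricing and inventory control of substitute products. *Manufacturing & Service Operations Management* **11**(2).

Gallego, G., G. J. van Ryzin. 1997. A multiproduct dynamic pricing problem and its applications to network yield management. *Operations Research* **45**(1).

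Hazan, E., A. Agarwal, S. Kale. 2007. Logarithmic regret algorithms for online convex optimization. *Machine Learning* **69**.

Jasin, S. 2014. Reoptimization and self-adjusting price control for network revenue management. *Operations Research* **62**(5).

Jiang, J., W. Ma, J. Zhang. 2025. Degeneracy is OK: Logarithmic regret for network revenue management with indiscrete distributions. *Operations Research*.

Li, X., Y. Ye. 2022. Online linear programming: Dual convergence, new algorithms, and regret bounds. *Operations Research* **70**(5).

Mai, T., P. Jaillet. 2019. Robust product-line pricing under generalized extreme value models. arXiv:1912.09552.

McFadden, D. 1978. Modeling the choice of residential location. *Spatial Interaction Theory and Planning Models*. North Holland.

Miao, S., Y. Wang. 2024. Demand balancing in primal-dual optimization for blind network revenue management. Working paper.

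Müller, D., Y. Nesterov, V. Shikhman. 2021. Dynamic pricing under nested logit demand. Working paper.

Pham, H. G., T. Mai. 2026. Constrained assortment and price optimization under generalized nested logit models. arXiv:2601.04220.

Roth, A., A. Slivkins, J. Ullman, Z. S. Wu. 2020. Multidimensional dynamic pricing for welfare maximization. *ACM Transactions on Economics and Computation* **8**(1).

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

van Erven, T., W. M. Koolen. 2016. MetaGrad: Multiple learning rates in online learning. *Advances in Neural Information Processing Systems* **29**.

Wang, Y., H. Wang. 2022. Constant regret resolving heuristics for price-based revenue management. *Operations Research* **70**(6).

Zhang, H., P. Rusmevichientong, H. Topaloglu. 2018. Multi-product pricing under the generalized extreme value models with homogeneous price sensitivity parameters. *Operations Research* **66**(6).

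## Appendix A: Proof of Lemma 3.5

The function to be maximized need not be concave, because $-f_s$ contains $\eta y_s^2$. We drop this term in the few periods where it could destroy concavity.

Let $\Sigma_t=\mathbb E_t[g_tg_t^\top]$. Start with $X_0=I$ and $\Phi_0(\theta)=-\eta\|\theta\|^2$, and define

$$X_t'=X_{t-1}+3\Sigma_t,\qquad h_t=g_t^\top(X_t')^{-1}g_t,\qquad\chi_t=\mathbb 1\{h_t\le1/2\},$$

$$X_t''=X_t'-\chi_tg_tg_t^\top,\qquad\Phi_t''=\Phi_{t-1}-3\eta v_t+\bar y_t-y_t+\chi_t\eta y_t^2,$$

with $X_t=\kappa_tX_t''$ and $\Phi_t=\kappa_t\Phi_t''$. By induction, $X_t''\succeq X_t'/2\succ0$ for $t\le T$, and $\Phi_t''$ is a quadratic with Hessian $-2\eta X_t''$.

First, we bound $\sum_t\mathbb Eh_t$. By concavity of the log determinant, $\log\det X_t'-\log\det X_{t-1}\ge3\,\mathbb E_th_t$. Also, $\log\det X_t''-\log\det X_t'=\log(1-\chi_th_t)\ge-2h_t$. Adding these inequalities and telescoping gives

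$$\sum_{t=1}^T\mathbb Eh_t\le\mathbb E\log\det(X_T''/\pi_{T-1})\le\ell. \tag{17}$$

The last step uses (8) and $X_T''/\pi_{T-1}\preceq I+\sum_s3\Sigma_s/\pi_{s-1}$.

Second, we bound the growth of the maximum. Let $\hat\theta$ maximize $\Phi_{t-1}-3\eta v_t$ over $\mathcal K$. This point is determined before period $t$. For $\hat\theta+\Delta\in\mathcal K$, its optimality gives

$$\Phi_t''(\hat\theta+\Delta)\le\Phi_t''(\hat\theta)+\xi\cdot\Delta-\eta\,\Delta^\top X_t''\Delta\le\Phi_t''(\hat\theta)+\frac{\xi^\top(X_t')^{-1}\xi}{2\eta},$$

where $\xi=\mathbb E_tg_t-(1-2\chi_t\eta\,y_t(\hat\theta))\,g_t$. Since $|2\eta y_t(\hat\theta)|\le1/12$, Jensen's inequality gives $\mathbb E_t[\xi^\top(X_t')^{-1}\xi]\le5\,\mathbb E_th_t$. Moreover, $\mathbb E_t\Phi_t''(\hat\theta)\le\Phi_{t-1}(\hat\theta)$. Thus

$$\mathbb E_t\max_{\mathcal K}\Phi_t''\le\max_{\mathcal K}\Phi_{t-1}+\frac3\eta\,\mathbb E_th_t.$$

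We sum over $t$, using $\Phi_0\le0$, $\Phi_T=0$, and (17), to obtain

$$\mathbb E\sum_{t=1}^T(1-\kappa_t)\max_{\mathcal K}\Phi_t''\le\frac{3\ell}\eta.$$

Finally, unrolling the recursion gives

$$(1-\kappa_t)\Phi_t''=\sum_{s\le t}w_{st}\big[\bar y_s-3\eta v_s-f_s-(1-\chi_s)\eta y_s^2\big]-(\pi_{t-1}-\pi_t)\,\eta\|\theta\|^2.$$

Since $1-\chi_s\le2h_s$, (7) and (17) show that restoring the dropped terms costs at most $2\eta H^2\ell\le\ell/\eta$ in expectation. Removing the last term costs at most $\ell$ in total. The sum in the lemma therefore has expectation at most $4\ell/\eta+\ell\le97H\ell$. □

## Appendix B: Square-Root Lower Bounds

All capacities in this appendix equal $T$, so $V^*=T\max_pR(p)$. Consider models indexed by $h\in[0,1/2]$, with probabilities $q^h$ and revenue functions $R_h$. Let $p^0$ maximize $R_0$. Put $\delta(p)=\min\{1,\|p-p^0\|\}$, which is one if some price is infinite.

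**Lemma B.1** *Suppose that, for some $C\ge1$ and all $h$ and $p$:*

(i) $R_0(p^0)-R_0(p)\ge\delta(p)^2/C$;

(ii) $\mathrm{KL}(q^0(p)\|q^h(p))\le Ch^2\delta(p)^2$;

(iii) $\|\nabla R_h(p^0)\|\ge h/C$, *and* $\|\nabla^2R_h\|\le C$ *on the unit ball around* $p^0$.

*Then, for $h\le\min\{1/2,T^{-1/4}\}$, every policy loses $\Omega(Th^2)$ against $V^*$ in model $0$ or in model $h$. The constant depends only on $C$.*

*Proof:* We may assume $h>0$. Let $s=h/C^2$ and $\nu=\|\nabla R_h(p^0)\|$. By (iii), a step of length $s$ from $p^0$ along the gradient increases $R_h$ by at least $s\nu/2$. A step of length at most $s/8$ increases it by at most $s\nu/4$. Hence prices with $\delta\le s/8$ lose $\Omega(h^2)$ per period in model $h$. By (i), all other prices lose $\Omega(h^2)$ per period in model $0$.

Let $\mathcal E$ be the event that $\delta(p_t)\le s/8$ in at least half of the periods. Let $r_0,r_h$ be the losses and $\mathbb P_0,\mathbb P_h$ the laws of the history. The Bretagnolle–Huber inequality (Tsybakov 2009, Lemma 2.6) gives $\mathbb P_0(\mathcal E^c)+\mathbb P_h(\mathcal E)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_h)}$. By (i), (ii) and the chain rule, this divergence is at most $C^2h^2r_0$. Thus

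$$r_0+r_h\ge\Omega(Th^2)\,e^{-C^2h^2r_0}.$$

Either $r_0\ge h^{-2}\ge Th^2$, or the exponential is at least $e^{-C^2}$. □

In both applications, model $0$ is a multinomial logit model. Its optimal prices satisfy $p_i^0=R_0(p^0)+1/\beta_i$, and direct calculation gives

$$R_0(p^0)-R_0(p)=\frac{\sum_iY_i(p)\,\psi\big(\beta_i(p_i-p_i^0)\big)/\beta_i}{1+\sum_iY_i(p)},$$

with the limiting value at infinite prices. This expression has a positive definite Hessian at $p^0$. Outside a neighborhood of $p^0$, the numerator is bounded away from zero, and it grows faster than the denominator as $\max_iY_i\to\infty$. So (i) holds.

*The second term in Theorem 5.1:* Take one product with purchase odds $e^{(4+h)(1/2-p)}$. Then $p^0=1/2$ and $R_h'(1/2)=-h/8$, so (iii) holds. Since $R_h$ is unimodal, its optimal price is at most $1/2$. The log odds of models $0$ and $h$ differ by $h|p-1/2|$. Between these two log odds, the logistic density is at most $e^{-4|p-1/2|}$. Thus the divergence is at most $\frac12h^2(p-1/2)^2e^{-4|p-1/2|}$, which gives (ii). Lemma B.1 with $h=\min\{\varepsilon,T^{-1/4}\}$ gives the loss $\Omega(\min\{\varepsilon^2T,\sqrt T\})$. □

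*Proof of Theorem 5.2:* Let $p_i^0=1/\beta_1+1/\beta_2+1/\beta_i$ and $\alpha_i=\beta_ip_i^0$, so that $Y(p^0)=(1,1)$. Consider

$$G_h(Y)=(1-h)(Y_1+Y_2)+h\sqrt{2\,(Y_1^2+Y_2^2)}.$$

This is a nonnegative combination of a multinomial logit and a nested logit generating function, so it is a generating function. The prices $p^0$ are optimal for $h=0$.

Let $r=\log(Y_1/Y_2)$. The quantities $\partial_iG_h$ and $G_h/G_0$ lie in $[1/2,2]$ and equal $1+O(h\min\{1,|r|\})$. So all likelihood ratios are $1+O(h\,\delta(p))$ and bounded away from zero, which gives (ii).

Near $r=0$, we have $G_h-G_0=O(hr^2)$, $\partial_1G_h=1+hr/2+O(hr^2)$, and $\partial_2G_h=1-hr/2+O(hr^2)$. Therefore,

$$\nabla R_h(p^0)=\frac h6\Big(\frac1{\beta_1}-\frac1{\beta_2}\Big)(-\beta_1,\ \beta_2).$$

Since $\beta_1\ne\beta_2$ and $R_h(p)$ is smooth in $(h,p)$, (iii) holds. Lemma B.1 with $h=T^{-1/4}$ completes the proof. □
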